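# The Price of Unknown Correlation in the Design of Bayesian A/B Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian A/B tests with several metrics are designed to control power and the false discovery rate (FDR) under an assumed dependence structure. We ask what it costs to control the FDR for every correlation matrix and every number of metrics. We work in the normal model with a common decision threshold and a common standardized effect size. The true hypotheses are placed exchangeably and independently of the noise. Suppose that each test has type I error rate $\alpha$ and fixed power, and that the hypotheses are independently true with a fixed probability. For superiority tests, the worst-case FDR as $\alpha\to0$ is asymptotic to $\alpha\sqrt{2\log(1/\alpha)/\log\log(1/\alpha)}$ times the prior odds of the null. For equivalence tests, it is $\alpha^{1/4+o(1)}$. As the FDR target tends to zero, unknown correlation therefore multiplies the required sample size by a factor that tends to 1 for superiority and to 4 for equivalence. We also give an explicit bound for superiority tests that holds at all error rates.

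## 1 Introduction

An A/B test often compares two versions of a product on $K$ metrics. Hagar and Stevens (2023) proposed declaring a discovery for a metric when the posterior probability of its alternative hypothesis reaches a threshold $\gamma$. They chose $\gamma$ and the sample size $n$ to control average power and the Bayesian FDR, which averages the FDR over a design model for which hypotheses are true.

Their method requires the joint distribution of the metrics. In their example, positive dependence allowed a smaller sample than independence, and they remarked that negative dependence generally requires a larger one. Yet the source of that example reported only marginal rates, so the joint distribution had to be constructed. This raises the question studied here: how much larger must an experiment be if the correlations are not specified at all?

Under independence, the FDR of a fixed threshold is given by the formula of Storey (2003), and sample sizes can be found as in Jung (2005). Most theory for dependent tests concerns the procedure of Benjamini and Hochberg (1995); see Benjamini and Yekutieli (2001), Finner et al. (2007), and Roquain and Villers (2011). Its worst case under normal dependence has recently been studied by Dobriban (2026), Lei (2026), Lyu and Wang (2026), and Wei (2026). At level $q$, Lei gave a lower bound of order $q\sqrt{\log(1/q)}$. Wei gave an upper bound of order $q\log(1/q)$ and sharp constants for models with a fixed number of factors.

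Those bounds allow arbitrary fixed means and rely on a threshold that adapts to the data. They do not cover a fixed threshold, whose FDR approaches 1 for many independent metrics with no effects. A fixed threshold is protected only by the design model and the power requirement. To our knowledge, the extent of that protection under unrestricted correlation has not been determined.

We determine it in the normal model with a common threshold, a common standardized effect, and an exchangeable design model that is independent of the noise. For superiority tests, we prove an explicit FDR bound that does not grow with $K$. Under a moment condition on the design model, we also find the worst-case FDR with its leading constant, uniformly in $K$, as $\gamma\to1$ with power fixed. Equivalence tests behave differently. Their worst-case FDR is roughly the fourth root of the type I error rate, and *positive* correlation attains it. The matching upper bound rests on a new inequality for the probability that a normal vector avoids an interval.

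Section 2 sets up the model and treats nonnegative correlation. Sections 3 and 4 give the results for superiority and equivalence. Section 5 converts them into sample sizes, Section 6 gives an example, and Section 7 discusses their scope. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Set-Up

Let $\mathcal T\subseteq\{1,\dots,K\}$ index the alternative hypotheses $H_{1,k}$ that are true, and let $T=|\mathcal T|$. The design model $\Psi$ is the distribution of $\mathcal T$. We assume throughout that it is *exchangeable*, so that sets of equal size are equally likely. The standardized estimates of the effects $\theta_k$ are
$$
X=\Delta+Z,\qquad Z\sim\mathcal N(0,\Sigma),\qquad Z\text{ independent of }\mathcal T. \tag{1}
$$
Here $\Sigma$ is any correlation matrix, possibly singular, and the posterior of $\Delta_k$ is $\mathcal N(X_k,1)$. This model is exact for normal outcomes with known covariance and a flat prior. It is also the large-sample proxy of Hagar and Stevens (2023), with one correlation matrix for all submodels.

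Write $\mu=\theta_*\sqrt n/\sigma$, where $\sigma^2/n$ is the variance of an estimate and $\theta_*>0$ is specified below. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. We consider two kinds of hypotheses.

* **Superiority.** Here $H_{1,k}$ is $\theta_k>0$, and $\theta_*$ is the effect to be detected. We have $\Delta_k=\mu$ for $k\in\mathcal T$ and $\Delta_k=0$ otherwise. A discovery occurs when $X_k>t=\Phi^{-1}(\gamma)$. With $s=t-\mu$, the error rates are $\alpha=\bar\Phi(t)=1-\gamma$ and $\beta=\Phi(s)$.
* **Equivalence.** Here $H_{1,k}$ is $|\theta_k|<\theta_*$. We have $\Delta_k=0$ for $k\in\mathcal T$ and $\Delta_k=-\mu$ otherwise. The posterior probability of $H_{1,k}$ decreases in $|X_k|$, so a discovery occurs when $|X_k|\le w$ for some $w$. The error rates are $\alpha=Pr(|Z_1-\mu|\le w)$ and $\beta=2\bar\Phi(w)$.

In both cases, the average power given $T\ge1$ is $1-\beta$ for every $\Sigma$. Let $V$ and $S$ count the false and true discoveries. With $0/0=0$, the Bayesian FDR is
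$$\mathrm{FDR}(\Sigma)=\mathbb E\{V/(V+S)\}.$$

The design model enters our results through one function. For $b=0,\dots,K$, put $T_b=|\mathcal T\cap\{1,\dots,b\}|$ and
$$
\psi(b)=\mathbb E\left(\frac{b-T_b}{1+T_b}\right).
$$
We interpolate $\psi$ linearly between integers and keep it constant beyond $K$. It is nondecreasing and concave (Lemma 1). We write $\pi_0=\psi(1)=Pr(1\notin\mathcal T)$, $\pi_1=1-\pi_0$, and $\kappa=\psi(K)$. Our asymptotic results assume that, for a fixed constant $C$,
$$
\mathbb E\{(K+1)^2/(T+1)^2\}\le C\pi_0. \tag{2}
$$

Two models serve as examples.

* In the *Bernoulli model*, the hypotheses are independently true with probability $\pi_1\in(0,1)$. At integers $b\le K$ we have $\psi(b)=(\pi_0/\pi_1)(1-\pi_0^b)$, and (2) holds with $C=2/(\pi_0\pi_1^2)$.
* In the *uniform model* of Hagar and Stevens (2023), $\mathcal T$ is uniform over the nonempty proper subsets. At integers $b\le K$ we have $\psi(b)=(2^K-2^{K-b}-b)/(2^K-2)$, so $\kappa<1$, and (2) holds with $C=32$.

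### 2.2 Independence as a Benchmark

For the Bernoulli model, Storey (2003) showed that
$$
\mathrm{FDR}(I)=\frac{\pi_0\alpha}{\pi_0\alpha+\pi_1(1-\beta)}\,Pr(V+S>0). \tag{3}
$$
Our first result explains the benefit of positive dependence that Hagar and Stevens (2023) observed, in the case of equal effects. Let $\omega_m$ be the probability under $\Psi$ of any one set of size $m$.

**Proposition 1.** *For superiority tests, suppose that $(1-\beta)\omega_m\ge\alpha\,\omega_{m-1}$ for $m=1,\dots,K-1$. If $\Sigma$ has nonnegative entries, then $\mathrm{FDR}(\Sigma)\le\mathrm{FDR}(I)$.*

The proof is in Appendix A. The condition always holds for the uniform model, and it holds for the Bernoulli model when $\pi_0\alpha\le\pi_1(1-\beta)$. We now remove the restriction on signs.

## 3 Superiority Tests under Unknown Correlation

Let $f(a)=\Phi\{\Phi^{-1}(1-a)-\mu\}$ be the type II error rate of a test of size $a$, with $f(0)=1$ and $f(a)=0$ for $a\ge1$. Define
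$$
r_0=1,\qquad r_{j+1}=r_j\,f(\alpha/r_j),\qquad J=\min\{j:r_j=0\}. \tag{4}
$$
The integer $J$ is finite because $r_{j+1}\le\beta r_j$. It depends only on $\alpha$ and $\beta$.

**Theorem 1.** *For superiority tests in model (1), every $K$, every exchangeable $\Psi$, and every $\Sigma$ satisfy*
$$
\mathrm{FDR}(\Sigma)\le\alpha J\,\psi(K/J)\le\kappa J\alpha .
$$

We prove Theorem 1 in Appendix B. The proof uses only two properties of the tests: a false discovery requires $Z_k>t$, and a true hypothesis is discovered whenever $Z_k>s$. The bound therefore also holds with unequal thresholds and effects, provided that every test has type I error rate at most $\alpha$ and power at least $1-\beta$.

To describe the exact worst case, define
$$
N=\frac{t}{\sqrt{2\log t}}\sim\sqrt{\frac{2\log(1/\alpha)}{\log\log(1/\alpha)}}\qquad(\alpha\to0).
$$

**Theorem 2.** *Fix $\beta\in(0,1)$ and $C$. For superiority tests in model (1), as $\alpha\to0$,*
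$$
\sup_\Sigma\mathrm{FDR}(\Sigma)=\{1+o(1)\}\,\alpha N\,\psi(K/N),
$$
*uniformly over $K$ and over exchangeable $\Psi$ that satisfy (2). In particular, for the Bernoulli model with fixed $\pi_0$,*
$$
\sup_{K,\Sigma}\mathrm{FDR}(\Sigma)\sim\frac{\pi_0}{\pi_1}\,\alpha\sqrt{\frac{2\log(1/\alpha)}{\log\log(1/\alpha)}} .
$$

The proof is in Appendix C. For $K\le N$, the worst case is asymptotic to $\pi_0K\alpha$, so the Bonferroni bound cannot be improved to first order. For larger $K$, the worst case levels off and never exceeds $\{1+o(1)\}\kappa N\alpha$.

A least favourable matrix divides the metrics into about $N$ blocks, with positive correlation within blocks and correlation of about $-1/N$ between them. A false discovery in one block then lowers the other blocks just enough to hide all their true effects. The quantity $N$ is thus the largest effective number of comparisons that normal correlation can create.

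The next result shows that three of our assumptions cannot be dropped.

**Proposition 2.** *Consider superiority tests under the Bernoulli model, with any $\alpha\le1/2$. For all large $K$, the FDR can be at least $\pi_0\beta/3$ after any one of the following changes.*

*(a) The $Z_k$ are standard normal but need not be jointly normal.*

*(b) The effects may differ across metrics, and only their average power must be at least $1-\beta$. Nonnegative correlations suffice in this case.*

*(c) The matrix $\Sigma$ may depend on $\mathcal T$.*

The constructions are in Appendix A. In each case the lower bound does not shrink with $\alpha$. Part (b) also shows that positive dependence can be harmful when some metrics have little power.

## 4 Equivalence Tests under Unknown Correlation

For superiority tests, noise that is large enough to produce a false discovery would also reveal a true effect. This is no longer so for equivalence tests, because an estimate can pass over the interval $[-w,w]$. The following inequality limits how often all the estimates can miss that interval.

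**Theorem 3.** *Fix $w>0$. Let $Z$ be a centred normal vector with unit variances, and let $x=\mathbb E\max_kZ_k$. As $x\to\infty$,*
$$
Pr\big(|Z_k|>w\text{ for all }k\big)\le\exp[-\{1-o(1)\}x^2/2],
$$
*uniformly over the dimension and the correlation matrix.*

Small ball inequalities, such as those of Latała and Oleszkiewicz (2005), bound the probability that all coordinates are small. Theorem 3 bounds the probability that none is small. That event is a union of convex cells, whose number may be arbitrarily large.

**Theorem 4.** *Fix $\beta\in(0,1)$ and consider equivalence tests in model (1).*

*(a) Fix $C$. As $\mu\to\infty$, we have $\mathrm{FDR}(\Sigma)\le\alpha^{1/4-o(1)}$ uniformly over $K$, $\Sigma$, and exchangeable $\Psi$ that satisfy (2).*

*(b) For the Bernoulli model and $\mu>2w$, the supremum of $\mathrm{FDR}(\Sigma)$ over $K$ and positively equicorrelated $\Sigma$ is at least $\bar\Phi(\mu/2)$.*

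*Hence $\sup_{K,\Sigma}\mathrm{FDR}(\Sigma)=\alpha^{1/4+o(1)}$ for the Bernoulli model with fixed $\pi_0$.*

We prove both theorems in Appendix D. Part (b) has a simple mechanism. If a common factor shifts all estimates by more than half the margin, the nonequivalent metrics appear more nearly equivalent than the equivalent ones. Part (a) shows that no correlation matrix gives a smaller exponent. It remains valid for any configuration of null effects with $|\Delta_k|\ge\mu$.

## 5 Implications for Sample Size

Fix $\beta$ and a Bernoulli model, and treat $n$ as continuous. Let $n_{\rm ind}$ be the infimum of the sample sizes at which some common threshold gives power at least $1-\beta$ and $\mathrm{FDR}(I)\le q$ for every $K$. Define $n_{\rm all}$ in the same way, but require $\mathrm{FDR}(\Sigma)\le q$ for every $K$ and every $\Sigma$. Put $\ell=\log(1/q)$.

**Corollary 1.** *In model (1), as $q\to0$, both kinds of tests have $n_{\rm ind}\sim2\ell\,\sigma^2/\theta_*^2$. Moreover:*

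*(a) For superiority tests,*
$$
n_{\rm all}-n_{\rm ind}=\frac{\sigma^2}{\theta_*^2}\left\{\log\frac{2(1-\beta)^2\,\ell}{\log\ell}+o(1)\right\},
$$
*so $n_{\rm all}/n_{\rm ind}\to1$.*

*(b) For equivalence tests, $n_{\rm all}/n_{\rm ind}\to4$.*

Appendix E contains the proof. Since $N$ grows very slowly, Theorem 2 and Corollary 1 should be read as descriptions of scale. Theorem 1 is the result to use for a superiority test at conventional error rates.

## 6 Numerical Example

Table 1 evaluates (4) for superiority tests with 80% power.

| $\alpha$ | $r_{J-2}$ | $r_{J-1}$ | $J$ |
|---|---|---|---|
| $0.025$ | $0.2$ | $0.0099$ | 3 |
| $1/60$ | $0.2$ | $0.0113$ | 3 |
| $10^{-3}$ | $0.0175$ | $1.6\times10^{-4}$ | 4 |
| $10^{-6}$ | $8.0\times10^{-6}$ | $3\times10^{-11}$ | 6 |

*Table 1: The factor $J$ in Theorem 1 for $\beta=0.2$. It is characterized by $r_{J-1}\le\alpha<r_{J-2}$.*

Take $q=0.05$ and the Bernoulli model with $\pi_0=1/2$. By Theorem 1, the threshold $\gamma=59/60$ controls the FDR for every $K$ and $\Sigma$. It requires $\mu=2.970$. By (3), a design for arbitrarily many independent metrics requires $\mu=2.568$. An increase of 34% in the sample size therefore protects against all correlations. A Bonferroni correction, which controls the stricter family-wise error rate, requires increases of 52% for $K=5$ and 159% for $K=100$.

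The example of Hagar and Stevens (2023) uses the uniform model with $K=5$. In that case $3\psi(5/3)=59/30$, so $\gamma=0.975$ gives an FDR below $0.05$ for every $\Sigma$. This guarantee requires 80% power for each metric. Their designs require only 80% average power, so the two sets of recommendations are not directly comparable.

## 7 Discussion

We have found the price of leaving the correlation unspecified in the normal model with equal effects. For superiority tests it is asymptotically negligible, and a modest explicit adjustment covers any number of metrics. For equivalence tests it tends to a factor of four, so knowledge of the dependence structure is much more valuable.

We do not claim that $J$ is the best constant at a given $\alpha$. Theorem 4 identifies the exponent but not the lower-order factors. Our guarantees are exact only in model (1), and we have not bounded the error of the normal proxy for other data. Finally, our results concern fixed thresholds and exchangeable design models. They do not determine the worst case of the Benjamini–Hochberg procedure.

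## Appendix A: Preliminary Results

We use four standard facts. Here $G$ is a standard normal vector, and $Z$ is a centred normal vector with unit variances. For a nonempty index set $\mathcal S$, its *width* is $\mathcal W(\mathcal S)=\mathbb E\max_{j\in\mathcal S}Z_j\ge0$.

* **(G1)** For a closed convex set $\mathcal C$, the map $z\mapsto Pr\{(z,G)\in\mathcal C\}$ is log-concave (Prékopa, 1973).
* **(G2)** The probability $Pr(Z_j\le x_j\text{ for all }j)$ does not decrease when correlations increase (Slepian, 1962).
* **(G3)** If $F$ is a 1-Lipschitz function of $G$, then $\mathrm{Var}\,F\le1$ and $\mathbb Ee^{u(F-\mathbb EF)}\le e^{u^2/2}$. If also $Pr(F\le h)\ge1/2$, then $Pr(F>h+u)\le\bar\Phi(u)$ for $u\ge0$ (Boucheron et al., 2013). The exponential bound implies that a union of $m$ sets has width at most $\sqrt{2\log m}$ more than the widest of them.
* **(G4)** If $Z'$ is an independent copy of $Z$, then $\mathbb E\max_{j\in\mathcal S}(Z_j^2+Z_j'^2)^{1/2}\le\mathcal W(\mathcal S)+2$. This is a case of Chevet's inequality (Gordon, 1985).

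**Lemma 1.** *The function $\psi$ is nondecreasing and concave, with $\psi(0)=0$. For $0\le b\le K$,*
$$\mathbb E\{(b+1)^2/(T_b+1)^2\}\le2\,\mathbb E\{(K+1)^2/(T+1)^2\}.$$

*Proof.* Given $T=m$, the count $T_b$ is hypergeometric. Vandermonde's identity gives
$$
\mathbb E\left(\frac{b-T_b}{1+T_b}\,\Big|\,T=m\right)=\frac{K-m}{m+1}\left\{1-\binom{K-b}{m+1}\Big/\binom{K}{m+1}\right\}
$$
for $m<K$, and the expectation is zero for $m=K$. The increments in $b$ are proportional to $\binom{K-b-1}{m}$, so they are nonnegative and nonincreasing. The same identity gives
$$
\mathbb E\left\{\frac{(b+1)(b+2)}{(T_b+1)(T_b+2)}\,\Big|\,T=m\right\}\le\frac{(K+1)(K+2)}{(m+1)(m+2)}\le\frac{(K+1)^2}{(m+1)^2}.
$$
The second claim follows from $T_b+2\le2(T_b+1)$. ∎

**Proof of Proposition 1.** Let $F_m$, $G_m$, and $P_m$ be the sums of $\mathbb E\{V/(V+S)\}$, $\mathbb E\{S/(V+S)\}$, and $Pr(V+S>0)$ over all fixed sets $\mathcal T$ of size $m$. Then $F_m+G_m=P_m$ and $F_K=0$.

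Let $R_{-k}$ count the discoveries among the metrics other than $k$. We use the conditional monotonicity that underlies Benjamini and Yekutieli (2001). Given $Z_k=z$, we have $Z_j=\Sigma_{jk}z+W_j$, where the law of $W$ does not depend on $z$. Hence $\mathbb E\{(1+R_{-k})^{-1}\mid Z_k=z\}$ is nonincreasing in $z$. With $\varrho=\alpha/(1-\beta)$, this gives
$$
\mathbb E\frac{\mathbb 1\{Z_k>t\}}{1+R_{-k}}\le\varrho\,\mathbb E\frac{\mathbb 1\{Z_k>s\}}{1+R_{-k}} .
$$
Summing over $|\mathcal T|=m$ and $k\notin\mathcal T$ yields $F_m\le\varrho G_{m+1}$. Thus $F_m+\varrho F_{m+1}\le\varrho P_{m+1}$, with equality when $\Sigma=I$.

Define $l_0=\omega_0$ and $l_m=\omega_m-\varrho l_{m-1}$. By induction, $0\le l_m\le\omega_m$ for $m<K$. Therefore
$$
\mathrm{FDR}(\Sigma)=\sum_{m<K}l_m(F_m+\varrho F_{m+1})\le\varrho\sum_{m<K}l_mP_{m+1}.
$$
By (G2), the right side is at most its value at $\Sigma=I$, which equals $\mathrm{FDR}(I)$. ∎

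**Proof of Proposition 2.** (a) Let $K\ge\beta/\alpha$. With probability $\beta$, choose one index uniformly. Draw its noise from the normal law restricted to $(t,\infty)$, and draw the others from the normal law restricted to $(-\infty,s]$. For each coordinate this uses mass $\beta/K\le\alpha$ above $t$ and at most $\beta$ below $s$. The marginals can therefore be completed to standard normals on the remaining event. On the first event there is exactly one discovery, which is false with probability $\pi_0$.

(b) Give $K-\lfloor\sqrt K\rfloor$ metrics identical noise and power $1-\beta/2$. Give the others independent noise and a small effect $\mu'>0$. The average power tends to $1-\beta/2$. With probability $\beta/2$, the large block has no discoveries. On that event, $V/(V+S)$ tends to $\pi_0\alpha/\{\pi_0\alpha+\pi_1\bar\Phi(t-\mu')\}$, which exceeds $2\pi_0/3$ for small $\mu'$.

(c) Give the metrics in $\mathcal T$ identical noise and the others independent noise. Then $Pr(S=0,V>0)\to\beta$. ∎

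## Appendix B: Proof of Theorem 1

We first reduce the FDR to a quantity that does not involve $\Psi$. Let $A=\#\{k:Z_k>t\}$, $\mathcal B=\{k:Z_k>s\}$, and $B=|\mathcal B|$.

**Lemma 2.** *If $\mathbb E(A/B)\le x\alpha$ for some $x>0$, then $\mathrm{FDR}(\Sigma)\le\alpha x\,\psi(K/x)$.*

*Proof.* A false discovery $k$ has $Z_k>t$ and so lies in $\mathcal B$. It contributes at most $1/(1+|\mathcal T\cap\mathcal B|)$ to $V/(V+S)$. Given $Z$, exchangeability shows that $\mathbb 1\{k\notin\mathcal T\}/(1+|\mathcal T\cap\mathcal B|)$ has mean $\psi(B)/B$. Thus $\mathrm{FDR}(\Sigma)\le\mathbb E\{A\psi(B)/B\}$.

By Lemma 1, there are $u,v\ge0$ such that $\psi(y)\le u+vy$ for all $y\ge0$, with equality at $y=K/x$. Since $\mathbb EA=K\alpha$, the FDR is at most $ux\alpha+vK\alpha=\alpha x\psi(K/x)$. ∎

Now inspect the metrics in a uniformly random order. Given $Z$, the ratio $A/B$ is the probability that the first value above $s$ is also above $t$. For a fixed order, put
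$$
\mathcal C_k=\{Z_j\le s\text{ for all }j<k\},\qquad p_k=Pr(\mathcal C_k),\qquad c_k=Pr(\mathcal C_k\mid Z_k>t).
$$
Then $\mathbb E(A/B)$ is the average of $\alpha\sum_kc_k$ over all orders. It suffices to bound $\sum_kc_k$ for an arbitrary $\Sigma$. We discard indices with $p_k=0$, since they have $c_k=0$.

The next lemma says that conditioning on $\mathcal C_k$ can only improve the trade-off between the two error rates. It is a one-dimensional form of the comparison principle of Bakry and Ledoux (1996) and Caffarelli (2000). Applying (G1) to the event that no crossing has yet occurred is also a step in the proof of Theorem 3.1 of Wei (2026).

**Lemma 3.** *We have $p_{k+1}\le p_kf(\alpha c_k/p_k)$.*

*Proof.* Put $a=\alpha c_k/p_k=Pr(Z_k>t\mid\mathcal C_k)$ and $b=p_{k+1}/p_k=Pr(Z_k\le s\mid\mathcal C_k)$. The claim is trivial if $ab=0$. Otherwise, choose $\lambda\in\mathbb R$ and $c>0$ with $c\,\Phi(s-\lambda)=b$ and $c\,\bar\Phi(t-\lambda)=a$. This is possible because $\bar\Phi(t-\lambda)/\Phi(s-\lambda)$ increases from $0$ to $\infty$.

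Let $g$ be the density of $Z_k$ given $\mathcal C_k$. By (G1), $g/\phi$ is log-concave, and hence so is $g(z)/\phi(z-\lambda)$. The set $\{z:g(z)\ge c\phi(z-\lambda)\}$ is therefore an interval. It meets both $(-\infty,s]$ and $(t,\infty)$, because the two functions have equal integrals over each of these sets. So it contains $(s,t]$, and integration over the whole line gives $c\le1$.

Thus $a\le\bar\Phi(t-\lambda)$, and $f(a)\ge\Phi(s-\lambda)\ge b$. ∎

**Proof of Theorem 1.** The function $f$ is convex and nonincreasing on $[0,\infty)$. Define $H(p,g)=pf(g/p)$, with $H(0,g)=0$. As the perspective of $f$, the function $H$ is jointly convex. It is also nondecreasing in $p$.

Set $r_j=0$ for $j\ge J$, and let $P$ be the piecewise linear function with $P(j\alpha)=r_j$. We claim that
$$
H\{P(x),g\}\le P(x+g)\qquad(x\ge0,\ 0\le g\le\alpha). \tag{5}
$$
Equality holds at the four corners of each square $[j\alpha,(j+1)\alpha]\times[0,\alpha]$. The line $x+g=(j+1)\alpha$ cuts this square into two triangles. On each triangle, the left side of (5) is convex and the right side is affine. This proves (5).

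Let $g_k=\alpha c_k\le\min(\alpha,p_k)$, and let $x_k=g_1+\dots+g_k$, with $x_0=0$. Lemma 3 and (5) give $p_{k+1}\le P(x_k)$ by induction.

A second induction gives $x_k\le J\alpha$. The step is immediate if $x_{k-1}\le(J-1)\alpha$. Otherwise, $r_{J-1}\le\alpha$ implies $g_k\le P(x_{k-1})\le J\alpha-x_{k-1}$.

Hence $\sum_kc_k\le J$, and Lemma 2 applies with $x=J$. ∎

## Appendix C: Proof of Theorem 2

The level $s=\Phi^{-1}(\beta)$ is fixed and $t\to\infty$. All estimates are uniform in $K$ and $\Sigma$.

### C.1 Upper Bound

By Lemma 2 and the monotonicity of $\psi$, it suffices to show that $\sum_kc_k\le\{1+o(1)\}N$. Put $\delta=1/\log t$ and $\mathcal G=\{k:c_k\ge\delta\}$.

**Step 1: the indices outside $\mathcal G$ contribute $o(N)$.** Write $a_k=\alpha c_k/p_k$, and divide all indices into three classes.

Suppose first that $c_k\le p_k$, so that $a_k\le\alpha$. Convexity gives $1-f(a_k)\ge a_k(1-\beta)/\alpha$. Lemma 3 then yields $p_k-p_{k+1}\ge(1-\beta)c_k$. These terms sum to at most $1/(1-\beta)$.

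Suppose next that $p_k<c_k\le\sqrt{p_k}$. Lemma 3 gives $p_{k+1}\le\beta p_k$. These terms sum to at most $1/(1-\sqrt\beta)$.

We show that the remaining class, where $c_k>\sqrt{p_k}$, has $O(t)$ members. Define the nondecreasing sequence $v_k=\log(1/p_k)/(4t)$. For $t\ge1$, the hazard $\phi/\bar\Phi$ is at most $2t$ on $(-\infty,t]$. An index in this class therefore satisfies
$$
a_k>\alpha e^{2tv_k}\ge\bar\Phi(t-v_k).
$$
Since $a_k\le1$, the first inequality gives $v_k<t$ for large $t$. With $\chi(v)=-\log\Phi(s-v)$, Lemma 3 gives $v_{k+1}\ge v_k+\chi(v_k)/(4t)$.

It follows that at most $1+4t/\chi(i)$ members have $v_k\in[i,i+1)$. Since $\chi(i)\sim i^2/2$, summing over $0\le i\le t$ gives $O(t)$ members. Altogether,
$$
\sum_kc_k\le|\mathcal G|+O(1)+O(\delta t)=|\mathcal G|+o(N). \tag{6}
$$

**Step 2: correlations within $\mathcal G$ are at most $1/N$.** Fix $k\in\mathcal G$. For large $t$, we have $Pr(Z_k>t+1\mid Z_k>t)\le e^{-t}<\delta/2$. Write $Z_j=\Sigma_{jk}Z_k+W_j$, with $W$ independent of $Z_k$. There is then some $z\in[t,t+1]$ such that
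$$
Pr(W_j\le s-\Sigma_{jk}z\text{ for all }j<k)\ge\delta/2. \tag{7}
$$
Each $W_j$ is centred with variance at most 1. A normal tail bound in (7) shows that, for all $j<k$ and large $t$,
$$
\Sigma_{jk}\le\frac{|s|+\sqrt{2\log(2/\delta)}}{t}\le\frac1N. \tag{8}
$$

**Step 3: most of these correlations are negative.** Fix $\varepsilon\in(0,1)$. For $k\in\mathcal G$, let
$$
\mathcal D_k=\{j\in\mathcal G:j<k,\ \Sigma_{jk}>-(1-\varepsilon)/N\}.
$$
For $j\in\mathcal D_k$, we have $|\Sigma_{jk}|\le1/N$. By (8), distinct $W_i$ and $W_j$ with $i,j\in\mathcal D_k$ have correlation at most
$$(N^{-1}+N^{-2})/(1-N^{-2})\le r:=2/N .$$
Since $t/N=\sqrt{2\log t}$, their standardized limits in (7) are at most $y=(1-\varepsilon/2)\sqrt{2\log t}$ for large $t$.

Let $\xi_0$ and $\{\xi_j\}$ be independent standard normals. By (G2),
$$
\frac\delta2\le Pr\big(\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_j\le y\text{ for all }j\in\mathcal D_k\big)\le r+\Phi\left(\frac{y+1}{\sqrt{1-r}}\right)^{|\mathcal D_k|},
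$$
where we used $Pr(\sqrt r\,\xi_0<-1)\le r$. For large $t$, we have $r\le\delta/4$ and $\bar\Phi\{(y+1)/\sqrt{1-r}\}\ge t^{-(1-\varepsilon/3)}$. Therefore
$$|\mathcal D_k|\le d:=t^{1-\varepsilon/3}\log(4/\delta)=o(N).$$

**Step 4: counting.** Let $g=|\mathcal G|$. For $j<k$ in $\mathcal G$, Steps 2 and 3 give $\Sigma_{jk}\le\{-(1-\varepsilon)+2\cdot\mathbb 1(j\in\mathcal D_k)\}/N$. Hence
$$
0\le\mathrm{Var}\Big(\sum_{k\in\mathcal G}Z_k\Big)\le g-\frac{(1-\varepsilon)g(g-1)}N+\frac{4gd}N .
$$
Thus $g\le1+(N+4d)/(1-\varepsilon)$. Since $\varepsilon$ is arbitrary, (6) proves the upper bound.

### C.2 Lower Bound

Fix $\varepsilon\in(0,1/2)$ and put $L=\lfloor(1-2\varepsilon)N\rfloor$. Divide the metrics into $L$ blocks whose sizes differ by at most one. Some blocks may be empty.

Let $U_1,\dots,U_L$ be jointly normal, with mean 0, variance 1, and common correlation $-1/(L-1)$. For $k$ in block $i$, set $Z_k=\sqrt{1-\varepsilon}\,U_i+\sqrt\varepsilon\,\xi_k$, where the $\xi_k$ are independent standard normals.

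For distinct $j$ and $k$ in the same block, considering $Z_j+Z_k$ gives
$$
Pr(Z_j>t\mid Z_k>t)\le\eta:=\bar\Phi\big\{t\sqrt{2/(2-\varepsilon)}\big\}/\bar\Phi(t)\to0 .
$$
For $j$ and $k$ in different blocks, the correlation is at most $-(1+\varepsilon)/N$. For large $t$, this gives
$$
Pr(Z_j>s\mid Z_k>t)\le\bar\Phi\{s+(1+\varepsilon)\sqrt{2\log t}\}\le1/t .
$$

Consider a block of size $b\ge1$, so that $K\le2Lb$. Suppose that it contains $T'$ true hypotheses and an index $k\notin\mathcal T$. Given $\mathcal T$ and $Z_k>t$, the expected number of discoveries is at most $1+T'+\zeta b$, where $\zeta=\eta+2L/t\to0$. The count $T'$ has the law of $T_b$.

By Jensen's inequality, this block contributes at least
$$
\alpha\,\mathbb E\frac{b-T_b}{1+T_b+\zeta b}\ \ge\ \alpha\left\{\psi(b)-\zeta\,\mathbb E\frac{b^2}{(1+T_b)^2}\right\}\ \ge\ \alpha(1-2C\zeta)\,\psi(b)
$$
to the FDR. The last step uses Lemma 1, condition (2), and $\pi_0\le\psi(b)$.

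The values $\psi(b)$ over all blocks sum to $L\psi(K/L)\ge L\psi(K/N)$. Letting $t\to\infty$ and then $\varepsilon\to0$ proves the lower bound. For the Bernoulli model, the supremum of $\psi(K/N)$ over $K$ is $\pi_0/\pi_1$, which gives the final assertion. ∎

## Appendix D: Proofs of Theorems 3 and 4

The proof of Theorem 3 reveals $Z$ in independent stages of decreasing size. At each stage we keep a subset of coordinates whose partial sums are nearly equal, and we use the next stage to move them back toward zero. Each such move uses up some of the width of the subset. The following lemma measures this cost. Its first step is a planar version of the Gaussian proof of Dvoretzky's theorem (Gordon, 1985).

**Lemma 4.** *Let $x$ be sufficiently large and $h=5\sqrt x$. Suppose that $|y|\le\mathcal W(\mathcal S)\le x$. Define*
$$
D=\min\Big\{\max_{j\in\mathcal S'}|Z_j-y|:\ \varnothing\ne\mathcal S'\subseteq\mathcal S,\ \ \mathcal W(\mathcal S')\ge\sqrt{\mathcal W(\mathcal S)^2-y^2}-h\Big\}.
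$$
*Then $Pr(D>h+u)\le\bar\Phi(u)$ for $u\ge0$.*

*Proof.* Write $m=\mathcal W(\mathcal S)$, and choose a unit vector $e\in\mathbb R^2$ with $me=(y,\sqrt{m^2-y^2})$. Let $Z'$ be an independent copy of $Z$, and put $Q_j=(Z_j,Z_j')$. The variable $\max_{\mathcal S}\langle Q_j,e\rangle$ has mean $m$. By (G3), (G4), and Chebyshev's inequality, with probability at least $7/9$,
$$
\max_{j\in\mathcal S}\|Q_j\|\le m+5\qquad\text{and}\qquad\max_{j\in\mathcal S}\langle Q_j,e\rangle\ge m-3 .
$$
On this event, an index that attains the second maximum satisfies
$$\|Q_j-me\|^2\le(m+5)^2-2m(m-3)+m^2=16m+25\le(h-2)^2 .$$

By Markov's inequality, with probability at least $1/2$ the value of $Z$ gives this event conditional probability at least $1/2$. Fix such a value, and let $\mathcal S'=\{j\in\mathcal S:|Z_j-y|\le h-2\}$. This set is nonempty, and
$$Pr\Big\{\max_{j\in\mathcal S'}Z'_j\ge\sqrt{m^2-y^2}-h+2\Big\}\ge1/2 .$$
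Chebyshev's inequality now gives $\mathcal W(\mathcal S')\ge\sqrt{m^2-y^2}-h$. Hence $Pr(D\le h)\ge1/2$.

The sets allowed in the definition of $D$ form a deterministic family, which contains $\mathcal S$. So $D$ is 1-Lipschitz in the supremum norm of $Z$, and therefore in the underlying standard normal vector. The claim follows from (G3). ∎

**Proof of Theorem 3.** Fix $\lambda>1$ and let $M=1+\lceil\log(x/w)/\log\lambda\rceil=O(\log x)$. Choose positive weights with $a_{i+1}=a_i/\lambda$ and $\sum_{i\le M}a_i^2=1$. Then $a_M\le w/x$.

Let $Z^{(1)},\dots,Z^{(M)}$ be independent copies of $Z$, and put $Y^{(i)}=\sum_{l\le i}a_lZ^{(l)}$. Then $Y^{(M)}$ has the law of $Z$.

*The construction.* At the start of stage $i$, we have a nonempty set $\mathcal S_i$ and a number $y_i$. Both are determined by the earlier stages and satisfy
$$
|Y_j^{(i-1)}+a_iy_i|\le a_i\qquad(j\in\mathcal S_i), \tag{9}
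$$
$$
\mathcal W(\mathcal S_i)^2-y_i^2\ \ge\ x^2-\lambda^2\sum_{l<i}(D_l+1)^2-4(i-1)hx\ \ge\ 0. \tag{10}
$$
We begin with all indices and $y_1=0$.

Apply Lemma 4 to $\mathcal S_i$, $y_i$, and $Z^{(i)}$. This gives a value $D_i$ and a minimizing set $\mathcal S_i'$. By (9), we have $|Y^{(i)}_j|\le a_i(D_i+1)$ on $\mathcal S'_i$. We stop and declare *failure* if
$$
\lambda^2\sum_{l\le i}(D_l+1)^2>x^2-4Mhx. \tag{11}
$$
Otherwise $\lambda(D_i+1)\le x$. If $i=M$, every $j\in\mathcal S_M'$ then has $|Y_j^{(M)}|\le a_Mx\le w$.

If $i<M$, the numbers $-Y_j^{(i)}/a_{i+1}$ for $j\in\mathcal S_i'$ lie in $[-\lambda(D_i+1),\lambda(D_i+1)]$. Divide this interval into at most $x+1$ pieces of length at most 2. The pieces partition $\mathcal S_i'$. Let $\mathcal S_{i+1}$ be a nonempty part of largest width, and let $y_{i+1}$ be the midpoint of its piece. Then (9) holds at stage $i+1$, and $|y_{i+1}|\le\lambda(D_i+1)$.

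By (G3) and $\sqrt{2\log(x+1)}\le h$,
$$
\mathcal W(\mathcal S_{i+1})\ge\sqrt{\mathcal W(\mathcal S_i)^2-y_i^2}-2h .
$$
All widths lie in $[0,x]$, so $\mathcal W(\mathcal S_{i+1})^2\ge\mathcal W(\mathcal S_i)^2-y_i^2-4hx$. Since (11) did not occur, (10) holds at stage $i+1$.

*The probability of failure.* We have shown that $\min_j|Y_j^{(M)}|>w$ implies failure. Put $U_i=\max(D_i-h,0)$, with $U_i=0$ after the construction stops. Given the earlier stages, Lemma 4 shows that $\exp\{U_i^2/(2\lambda^2)\}$ has mean at most $(1-\lambda^{-2})^{-1/2}$.

On failure, (11) and the triangle inequality give
$$
\Big(\sum_iU_i^2\Big)^{1/2}\ge\frac{\sqrt{x^2-4Mhx}}{\lambda}-(h+1)\sqrt M=\{1-o(1)\}\frac x\lambda .
$$
By Markov's inequality, failure has probability at most
$$(1-\lambda^{-2})^{-M/2}\exp[-\{1-o(1)\}x^2/(2\lambda^4)].$$
Since $M=O(\log x)$ and $\lambda>1$ is arbitrary, the theorem follows. ∎

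**Proof of Theorem 4.** The value $w$ is fixed by $\beta$, and $\log\alpha\sim-\mu^2/2$.

(a) Put $t=\mu-w$, and take $\mu$ large enough that $t>w$. Redefine $A=\#\{k:|Z_k|\ge t\}$, $\mathcal B=\{k:|Z_k|\le w\}$, and $B=|\mathcal B|$. Then $V\le A$ and $S\ge|\mathcal T\cap\mathcal B|$, so
$$V/(V+S)\le\min\{1,\ A/(1+|\mathcal T\cap\mathcal B|)\}.$$
By Lemma 1, (2), and the Cauchy–Schwarz inequality, $\mathbb E\{1/(1+T_b)\}\le\sqrt{2C}/(b+1)$. Since (2) forces $C\ge1$, we obtain
$$
\mathrm{FDR}(\Sigma)\le\mathbb E\min\{1,\sqrt{2C}\,A/(B+1)\}\le2\sqrt{2C}\;\mathbb E\{A/(A+B)\}.
$$
The last expectation is the probability that, in a random order, a value with $|Z_j|\ge t$ appears before any value with $|Z_j|\le w$.

Fix the order. Let $k$ be the first index with $\mathcal W(\{1,\dots,k\})\ge t/2$, or $k=K$ if there is none. By (G3), this width is at most $t/2+2$. The event in question requires one of two outcomes.

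* We have $\max_{j\le k}|Z_j|\ge t$. By (G3), this has probability at most $2\exp\{-(t/2-2)^2/2\}$ for $t\ge4$.
* We have $k<K$ and $\min_{j\le k}|Z_j|>w$. When $k<K$ the width is at least $t/2$, so Theorem 3 bounds this probability by $\exp[-\{1-o(1)\}t^2/8]$.

Both bounds are $\alpha^{1/4-o(1)}$.

(b) Let $Z_k=\sqrt\rho\,U+\sqrt{1-\rho}\,\xi_k$, with all variables on the right independent standard normals. Put $P_0=Pr(|Z_1-\mu|\le w\mid U)$ and $P_1=Pr(|Z_1|\le w\mid U)$. As $K\to\infty$, the law of large numbers gives $V/(V+S)\to\pi_0P_0/(\pi_0P_0+\pi_1P_1)$.

Fix $U>\mu/2>w$. As $\rho\to1$,
$$
(1-\rho)\log P_0\to-\tfrac12\max(|U-\mu|-w,0)^2,\qquad(1-\rho)\log P_1\to-\tfrac12(U-w)^2 .
$$
Since $|U-\mu|<U$, we have $P_0/P_1\to\infty$. Fatou's lemma gives the lower bound $Pr(U>\mu/2)$. This proves (b), and $\bar\Phi(\mu/2)=\alpha^{1/4+o(1)}$ gives the final assertion. ∎

## Appendix E: Proof of Corollary 1

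We work with $\mu^2=n\theta_*^2/\sigma^2$, and we write $\nu=\pi_0/\pi_1$.

**(a)** Let $s=\Phi^{-1}(\beta)$. The power requirement is $t\le\mu+s$. By (3), the FDR requirement under independence is
$$
\bar\Phi(t)/\bar\Phi(t-\mu)\le q/\{\nu(1-q)\}. \tag{12}
$$
The left side decreases in $t$. So the smallest feasible $\mu$ is $t_0-s$, where $\bar\Phi(t_0)=(1-\beta)q/\{\nu(1-q)\}$. In particular, its square is asymptotic to $2\ell$.

Fix $\varepsilon>0$ and put $N_0=\sqrt{2\ell/\log\ell}$. Define $t_\pm$ by $\bar\Phi(t_\pm)=e^{\mp\varepsilon}q/(\nu N_0)$. By Theorem 2, the pair $(t,\mu)=(t_+,t_+-s)$ is feasible for all $K$ and $\Sigma$ when $q$ is small.

Conversely, suppose that $(t,\mu)$ is feasible for all $K$ and $\Sigma$, with $\mu\le t_--s$. The power requirement gives $t\le t_-$. From (12), we have $\bar\Phi(t)/\bar\Phi(t_-)=O(N_0)$, which implies $t\ge t_--o(1)$. Hence $t-\mu\ge s-1$ for small $q$.

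For fixed $t$, increasing $\mu$ can only lower the FDR. We may therefore apply the lower bound of Theorem 2 with type II error rate $\Phi(s-1)$. It shows that the worst-case FDR is at least $\{1-o(1)\}e^{\varepsilon}q>q$, a contradiction.

The infimum of the feasible $\mu$ thus lies between $t_--s$ and $t_+-s$. Since $\bar\Phi(t)\sim\phi(t)/t$ and $t_\pm-t_0\to0$,
$$
(t_\pm-s)^2-(t_0-s)^2=2\log\{(1-\beta)N_0\}\pm2\varepsilon+o(1).
$$
Letting $\varepsilon\to0$ proves (a).

**(b)** The power requirement is $w\ge w_\beta=\Phi^{-1}(1-\beta/2)$. Taking $w=w_\beta$, we see from (3) that $\mu^2=\{2+o(1)\}\ell$ suffices under independence. By Theorem 4(a), $\mu^2=\{8+o(1)\}\ell$ suffices for all $\Sigma$.

For the converses, the case $K=1$ requires $\pi_0Pr(|Z_1-\mu|\le w_\beta)\le q$. This gives $\mu^2\ge\{2-o(1)\}\ell$, and it settles $n_{\rm ind}$.

Now consider a design that is feasible for all $\Sigma$. If $\mu>2w$, Theorem 4(b) gives $\bar\Phi(\mu/2)\le q$. If $\mu\le2w$, the case $K=1$ gives $\pi_0Pr(\mu/2\le Z_1\le\mu)\le q$. Since $\mu\to\infty$, either inequality implies $\mu^2\ge\{8-o(1)\}\ell$. ∎
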